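\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\cL}{\mathcal L}\newcommand{\cK}{\mathcal K}\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}\newcommand{\cX}{\mathcal X}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cJ}{\mathcal J}\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}\newcommand{\fG}{\mathfrak G}
\newcommand{\sA}{\mathsf A}\newcommand{\sP}{\mathsf P}\newcommand{\sQ}{\mathsf Q}\newcommand{\sR}{\mathsf R}
\newcommand{\eps}{\varepsilon}\newcommand{\iu}{\mathrm i}\newcommand{\id}{\mathrm{id}}
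\newcommand{\tr}{\operatorname{tr}}\newcommand{\spn}{\operatorname{span}}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dn}[1]{\|#1\|_\diamond}

\title{Instance-Optimal Learning of Lindbladians\\ and the Boundary of the Heisenberg Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which functionals of an unknown Lindbladian can be learned at the Heisenberg limit, answering a question of Arad, Chen, Guo, Rebentrost, and Yu. The answer is expressed through an explicit quantity $\kappa(\cL,\cL')$, whose inverse is the evolution time needed to tell two Lindbladians apart. On any compact class of Lindbladians, a bounded functional can be estimated with error $O(1/T)$ in total evolution time $T$ if and only if it is Lipschitz with respect to $\kappa$. On a convex class, every nonconstant norm-Lipschitz functional has optimal error either $\Theta(1/T)$ or $\Theta(1/\sqrt T)$, and a linear-algebraic condition decides which. On nonconvex classes, every intermediate exponent occurs.

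One algorithm attains all these rates simultaneously, without being told the functional or the noise. On a class of affine dimension $m$, it returns $\hat\cL$ with $\kappa(\hat\cL,\cL)=O(m^2/T)$, independently of the number of qubits, and the factor $m^2$ is optimal. For $M$-sparse Lindbladians of unknown support, which include all local Lindbladians, we achieve $\kappa(\hat\cL,\cL)\le\mathrm{poly}(M)/T$ using circuits and semidefinite programs of polynomial size.
\end{abstract}

\tableofcontents

\section{Introduction}
The evolution time needed to learn a parameter of a quantum system to accuracy $\eps$ depends sharply on the parameter. The couplings of a closed system can be learned in time $O(1/\eps)$, the Heisenberg limit~\cite{HTFS23}. A dephasing rate requires time $\Omega(1/\eps^2)$, the standard quantum limit, whatever controls are used~\cite{ACG26}.

A Markovian open system has parameters of both kinds. Its generator is a Lindbladian,
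\begin{equation}\label{eq:lind}
\cL[H,L](\rho)=-\iu[H,\rho]+\sum_j\Big(L_j\rho L_j^\dagger-\tfrac12\{L_j^\dagger L_j,\rho\}\Big),
\end{equation}
with Hamiltonian $H$ and jump operators $L=(L_j)$. The line between the two limits does not simply separate $H$ from $L$. The presence of dissipation can be detected at the Heisenberg limit~\cite{Cai26}, and in a noisy system some Hamiltonian coefficients keep this scaling while others lose it~\cite{RIG26}. After proving that local Lindbladians as a whole obey the standard quantum limit, Arad et al.\ asked where the line lies~\cite[Discussion, item 3]{ACG26}.

\begin{question}\label{q1}
Given a class of Lindbladians and a function on it, how accurately can the function be estimated in evolution time $T$? When is the error $O(1/T)$?
\end{question}

Heisenberg scaling under noise usually comes from an error-correcting code designed for one signal and one set of jump operators. A learner does not know the jump operators, and in general can estimate them only at the standard quantum limit. This raises a second question.

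\begin{question}\label{q2}
Can one algorithm, knowing neither the noise nor the function, attain the best rate for every function at once? Can it do so efficiently on many qubits?
\end{question}

We answer Question~\ref{q1} for arbitrary compact classes and bounded functions, and we answer both parts of Question~\ref{q2} affirmatively.

\subsection{Results}

\paragraph{Access model and resource measures.}
We use the strongest access model of~\cite{ACG26}. The learner applies $e^{t\cL}$ to $n$ qubits for times $t\ge0$ of its choice. It may use ancillas and perform arbitrary adaptive operations between these experiments. It has \emph{total evolution time} $T$ if the chosen times sum to at most $T$ in every execution. A \emph{model} is a compact set $\cM$ of Lindbladians, and its \emph{dimension} $m$ is the dimension of its affine hull. For $k$-local Lindbladians, $m=O(n^k)$.

\begin{problem}[Functional estimation]
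Given a model $\cM$ and a bounded function $f:\cM\to\mathbb R$, find the minimax error $\eps_f^*(T)$. This is the infimum of all $\eps$ such that some protocol of total evolution time $T$ estimates $f(\cL)$ within $\eps$ with probability at least $2/3$, for every $\cL\in\cM$.
\end{problem}

\paragraph{The resolution rate.}
A \emph{probe} $\xi$ consists of a unit vector $a$ and a unitary $U$ on the system and a finite-dimensional ancilla. With $b=Ua$, it defines the linear functional
\begin{equation}\label{eq:probe}
\xi(\cL)=\tr\big[U\,(\cL\otimes\id)(|a\rangle\langle b|)\big]=:-\Gamma_\xi(\cL)-\iu\,\nu_\xi(\cL),
\end{equation}
with $\Gamma_\xi,\nu_\xi$ real. A simple circuit turns the unknown dynamics into a single qubit with frequency $\nu_\xi(\cL)$ and linewidth $\Gamma_\xi(\cL)\ge0$. The \emph{resolution rate} of two Lindbladians measures how far their frequencies can be separated beyond their linewidths:
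\begin{equation}\label{eq:kappa}
\kappa(\cL,\cL')=\tfrac12\max_\xi\Big\{|\nu_\xi(\cL)-\nu_\xi(\cL')|-\Gamma_\xi(\cL)-\Gamma_\xi(\cL')\Big\}.
\end{equation}
The local and global moduli of continuity of $f$ are
\[
\omega_f(\cL;r)=\sup\{|f(\cL')-f(\cL)|:\cL'\in\cM,\ \kappa(\cL,\cL')\le r\},\qquad
\omega_f(r)=\sup_{\cL\in\cM}\omega_f(\cL;r).
\]
We take $H$ and $L_j$ traceless when referring to \emph{the} Hamiltonian or jump operators of a Lindbladian. Let $\cJ(\cM)$ be the span of the identity and the jump operators of all members of $\cM$. The \emph{Lindblad span} $\cS(\cM)$ consists of the Hermitian elements of $\spn\{A^\dagger B:A,B\in\cJ(\cM)\}$.

\begin{theorem}[Classification; see Theorems~\ref{thm:modulus}, \ref{thm:convex}, \ref{thm:local} and Proposition~\ref{prop:exponents}]\label{thm:intro-class}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item \emph{(All functionals)} For every model, every bounded $f$, and every $T>0$,
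\[
\tfrac12\,\omega_f\Big(\frac1{500\,T}\Big)\le\eps^*_f(T)\le\omega_f\Big(\frac{Cm^2}{T}\Big).
\]
Thus $\eps_f^*(T)=O(1/T)$ if and only if $|f(\cL)-f(\cL')|=O(\kappa(\cL,\cL'))$ on $\cM$.
\item \emph{(Convex models)} Let $\cM$ be convex and $f$ nonconstant and Lipschitz in norm. If $f$ depends only on $H$ modulo $\cS(\cM)$, then $\eps^*_f(T)=\Theta(1/T)$. Otherwise $\eps^*_f(T)=\Theta(1/\sqrt T)$.
\item \emph{(Individual instances)} With no structural promise, a smooth $f$ has $\omega_f(\cL;r)=O(r)$ if its differential at $\cL$ vanishes on the maps
\[
\rho\mapsto\sum_j\big([E_j\rho,L_j^\dagger]+[L_j,\rho E_j^\dagger]\big)
\]
for all operators $E_j$. Otherwise $\omega_f(\cL;r)=\Theta(\sqrt r)$.
\item \emph{(Nonconvex models)} For every $p\in(1,2)$, some one-qubit model has a dissipative coefficient with $\eps^*_f(T)=\Theta(T^{-1/p})$.
\end{enumerate}
\end{theorem}

The constants in items 2--4 depend on the model, functional, or instance. Item 2 settles the question for the class of all $k$-local Lindbladians of bounded local strength: \emph{no} nonconstant Lipschitz functional is learnable at the Heisenberg limit there. If the noise is instead an arbitrary sum of single-qubit dissipators, the Heisenberg-learnable Lipschitz functionals are exactly the functions of the Hamiltonian coefficients of weight at least three.

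All upper bounds in Theorem~\ref{thm:intro-class} come from one algorithm.

\begin{theorem}[Instance-optimal learning; see Theorem~\ref{thm:upper}]\label{thm:intro-upper}
For every model of dimension $m$, every $r>0$, and every $\delta\in(0,1)$, there is an algorithm with the following guarantees.
\begin{enumerate}
\item \emph{(Accuracy)} With probability at least $1-\delta$, it outputs $\hat\cL\in\cM$ with $\kappa(\hat\cL,\cL)\le r$. In that event $|f(\hat\cL)-f(\cL)|\le\omega_f(\cL;r)$ for all $f$ simultaneously.
\item \emph{(Total evolution time)} It uses time $O(m^2\log(2/\delta)/r)$, with an absolute implied constant.
\item \emph{(Memory)} Only one qubit is kept coherent from one experiment to the next.
\end{enumerate}
\end{theorem}

Call $\cL$ \emph{$M$-sparse} if its Hamiltonian and jump operators lie in the span of at most $M$ nonidentity Pauli operators. These Pauli operators are unknown and may have any weight. Every $k$-local Lindbladian is $O(n^k)$-sparse. The sparse class has exponentially large affine dimension, but a polynomial overhead still suffices.

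\begin{theorem}[Efficient ansatz-free learning; see Theorem~\ref{thm:sparse}]\label{thm:intro-sparse}
For any $M$-sparse $\cL$ with $\dn\cL\le\Lambda$, one can output $\hat\cL$ with $\kappa(\hat\cL,\cL)\le r$ with probability at least $5/6$, in total evolution time $\mathrm{poly}(M)/r$. The gate count and the classical processing are polynomial in $n$, $M$, and $1+\Lambda/r$.
\end{theorem}

Here classical processing is measured by arithmetic operations and by the number and size of the semidefinite programs solved. We do not track bit precision.

The lower bounds explain the term \emph{instance-optimal}.

\begin{theorem}[Lower bounds; see Theorems~\ref{thm:two}, \ref{thm:msq}, and \ref{thm:modulus}]
Fix $f$, $\cL$, and $\eps<\frac12\omega_f(\cL;r)$. There is $\cL'\in\cM$ such that no protocol of total evolution time $1/(500r)$ estimates $f$ within $\eps$ with probability $2/3$ on both $\cL$ and $\cL'$. Moreover, for every $m$ there is a convex model of dimension $m$ on which learning to resolution rate $r$ takes time $\Omega(m^2/r)$ for all small $r$.
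\end{theorem}

\subsection{Related work}

\paragraph{Lindbladian learning.}
Local Lindbladians can be learned at the standard quantum limit~\cite{ACG26,MBFR26,LTW26}, and the ansatz-free problem is studied in~\cite{IRG26,CY26,ZG26}. These works bound the worst-case error of the coefficients. Cai~\cite{Cai26} and Bao, Cai, and Shang~\cite{BCS26} study the detection and tolerant testing of dissipation.

The closest work is that of Romanov et al.~\cite{RIG26}. For sparse Lindbladians of unknown support, they learn at the Heisenberg limit the Hamiltonian coefficients outside the \emph{footprint} of the dissipator, meaning its Pauli support and the pairwise products. They also show that each Hamiltonian coefficient inside the footprint obeys the standard quantum limit in the worst case. This answers Question~\ref{q1} for individual Hamiltonian coefficients in that setting. We treat arbitrary functionals and models. Theorem~\ref{thm:intro-sparse} recovers their precision scalings, with a much larger polynomial in $M$, and attains Heisenberg scaling for many combinations of coefficients inside the footprint (Corollary~\ref{cor:sparse}). Our support search adapts their random-code construction.

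\paragraph{Noisy quantum metrology.}
For known noise, a Hamiltonian parameter admits Heisenberg scaling exactly when its generator lies outside the Lindblad span~\cite{DCS17,ZZPJ18}. G\'orecki et al.~\cite{GZJD20} extend this to several parameters. Zhou and Jiang~\cite{ZJ21} determine the asymptotic Fisher information of one-parameter channels by reducing them to a dephasing qubit. Our probes follow that reduction, and Lemma~\ref{lem:dark}(1) is the code of~\cite{ZZPJ18}. These protocols are designed around known noise or a known operating point. Ours must find the right probes from data, uniformly over the model.

\paragraph{Discrimination and statistics.}
Fidelity-based lower bounds for channel discrimination appear in~\cite{YF17,HMNW25}, and Lemma~\ref{lem:perturb} combined with Theorem~\ref{thm:two} is a bound of the same type. Salzmann et al.~\cite{SLPH26} characterize the Stein exponent of two Lindbladians. In classical statistics, estimation in the metric of hypothesis testing goes back to Le Cam and Birg\'e~\cite{LeC73,Bir83}, and Donoho and Liu~\cite{DL91} describe minimax rates by moduli of continuity. In our setting $\kappa$ plays the role of the squared Hellinger distance. The classical argument runs many tests on the same data, which is not possible here because different tests require different controls. We use instead repeated error halving, familiar from unitary learning~\cite{HKOT23}, with an experimental design recomputed in each round, as in linear bandits~\cite{LS20}.

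\subsection{Technical overview}

\paragraph{Complexifying the generator.}
Put $\cA=(\cL+\cL')/2$ and $\cX=(\cL-\cL')/2$. Then $\kappa(\cL,\cL')$ is the initial growth rate of the diamond norm under the unphysical generator $\cA+\iu\cX$. We show that the growth rate under $\cA+z\cX$ is at most $(1+|z|^2)\kappa$ for all complex $z$. Taking $z=3$ gives
\[
\Gamma_\xi(\cL')\le2\Gamma_\xi(\cL)+10\kappa(\cL,\cL')\quad\text{for every probe }\xi.
\]
So a probe that is narrow for an estimate is also narrow for the true Lindbladian, even if their jump operators differ by as much as $\sqrt\kappa$.

\paragraph{Halving the resolution rate.}
Suppose the current estimate $\cK$ satisfies $\kappa(\cK,\cL)\le r$. Every probe of linewidth at most $r$ under $\cK$ then stays coherent under $\cL$ for time of order $1/r$. The frequencies of these probes are linear in $\cL$. Any Lindbladian that matches all of them within $r/10$ is at resolution rate at most $r/2$ from $\cL$. Each round is therefore a linear regression in $m$ dimensions, and the costs of the rounds form a geometric series.

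\paragraph{Efficient probes.}
On a sparse model, a probe matters only through polynomially many Pauli expectations and one Gram matrix. Deciding which expectations come from a state is hard in general. After scaling down by a polynomial factor, however, all of them come from explicit mixtures of stabilizer states. This gives a semidefinite description of a sufficient family of probes, each with a small circuit.

\paragraph{Lower bounds.}
The acceptance probability of a protocol under $\cA+z\cX$ is an entire function of $z$. When $T\kappa$ is small, the growth bound forces this function to be nearly real on a disc. It is therefore nearly constant between $z=-1$ and $z=1$.

\subsection{Discussion}
Three questions remain open.
\begin{enumerate}
\item \textbf{Limited control.} Our protocols use noiseless ancillas and evolution intervals that shrink polynomially with $r$. We do not optimize the experiment count, and the classification may change at fixed time resolution.
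\item \textbf{The cost of efficiency.} Our proof of Theorem~\ref{thm:intro-sparse} gives the overhead $\widetilde O(M^{14})$, which we have not optimized. What is the right exponent?
\item \textbf{The overhead for local models.} The factor $m^2$ is optimal over all models, but the hard instance is nonlocal. Local models may allow less.
\end{enumerate}

\section{Background}

\subsection{Notation}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace or $\ell^1$ norm, and $\Im A=(A-A^\dagger)/2\iu$. For finite lists of operators, $L^\dagger E=\sum_jL_j^\dagger E_j$, $E\rho L^\dagger=\sum_jE_j\rho L_j^\dagger$, and $\|E\|^2=\|E^\dagger E\|$. Identities on ancillas are omitted. We identify Pauli operators with their labels in $\mathbb F_2^{2n}$, and sets of products of Pauli operators are taken up to phase. The maximally entangled vector on $2n$ qubits is $\Phi$, so the vectors $P\Phi$ form the Bell basis. The notation $\widetilde O$ hides logarithmic factors in $M$.

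\subsection{Markovian open quantum systems}
Let $\fG$ be the real vector space of Hermiticity-preserving maps $\cX$ with $\tr\cX(\rho)=0$ for all $\rho$. Each has a unique expansion
\[
\cX(\rho)=-\iu\sum_{P\ne I}h_P[P,\rho]+\sum_{P,P'\ne I}\gamma_{PP'}\Big(P\rho P'-\tfrac12\{P'P,\rho\}\Big)
\]
with $h$ real and $\gamma=\gamma(\cX)$ Hermitian, and it is a Lindbladian exactly when $\gamma\succeq0$~\cite{GKS76,Lin76}. If $|F\rangle$ denotes the vector of Pauli coefficients of a traceless operator $F$, then $\gamma(\cL)=\sum_j|L_j\rangle\langle L_j|$. The coefficients can be read from the Bell-basis entries of $\cX(|\Phi\rangle\langle\Phi|)$, so each has modulus at most $\dn\cX$.

Formally, a protocol is a random mixture of finite trees. Each node applies either an evolution $e^{t\cL}$ or a quantum instrument with finitely many outcomes on the system and a finite-dimensional memory.

\subsection{The diamond norm}
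We use the diamond norm for arbitrary complex-linear maps.

\begin{fact}[\cite{KSV02,Wat09}]\label{fact:diamond}
For every linear map $\Psi$ on $n$-qubit operators,
\[
\dn\Psi=\max_{a,b,U}\big|\tr[U\,\Psi(|a\rangle\langle b|)]\big|=\inf\{\|A\|\|B\|:\Psi(\rho)=A\rho B^\dagger\}.
\]
The maximum is over unit vectors and unitaries, with any fixed ancilla of dimension at least $2^n$. The infimum is over finite lists of operators.
\end{fact}

Let $\Xi$ be the compact convex set of linear functionals $\xi$ with $\xi(\id)=1$ and $|\xi(\Psi)|\le\dn\Psi$ for all $\Psi$. The next fact holds in every unital Banach algebra.

\begin{fact}[Logarithmic norm~\cite{BD71}]\label{fact:lognorm}
For every linear map $\cA$ and $t\ge0$,
\[
\mu(\cA):=\lim_{\tau\downarrow0}\frac{\dn{\id+\tau\cA}-1}{\tau}=\max_{\xi\in\Xi}\Re\xi(\cA),\qquad
\dn{e^{t\cA}}\le e^{t\mu(\cA)},\qquad
\dn\cA\le e\max_{\xi\in\Xi}|\xi(\cA)|.
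\]
\end{fact}

\subsection{Experimental designs}
Let $\cW\subset\mathbb R^m$ be compact, convex, symmetric about the origin, and spanning.

\begin{fact}[\cite{Joh48,BSS12}]\label{fact:john}
There are at most $4m$ points $w_i\in\cW$ and weights $c_i\ge0$ with $\sum_ic_i\le9m$ such that $\max_{w\in\cW}\langle w,x\rangle^2\le\sum_ic_i\langle w_i,x\rangle^2$ for all $x$.
\end{fact}

Indeed, choose coordinates in which the smallest ellipsoid containing $\cW$ is the unit ball. John's theorem writes $I$ as a positive combination of matrices $w_iw_i^\top$ with unit vectors $w_i\in\cW$. The theorem of Batson, Spielman, and Srivastava reweights at most $4m$ of them so that $I\preceq\sum_ic_iw_iw_i^\top\preceq9I$. Taking the trace bounds the weights.

\begin{fact}[Barycentric spanners~\cite{AK08}]\label{fact:spanner}
With $\mathrm{poly}(m)$ linear optimizations over $\cW$ and arithmetic operations, one can find $w_1,\dots,w_m\in\cW$ such that every $w\in\cW$ is a linear combination of them with coefficients in $[-2,2]$.
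\end{fact}

\section{Lindbladian learning algorithm and analysis}
Section~\ref{sec:rate} develops the properties of $\kappa$. Sections~\ref{sec:freq} and~\ref{sec:halve} give the algorithm for a general model. Section~\ref{sec:eff} makes it efficient when the Pauli support is known, and Section~\ref{sec:support} removes that assumption.

\subsection{Probes and the resolution rate}\label{sec:rate}

\begin{lemma}[The set of probes]\label{lem:probes}
The functionals defined by~\eqref{eq:probe} are exactly the elements of $\Xi$. Their restrictions to $\fG$ are closed under complex conjugation and under multiplication by any $s\in[0,1]$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:diamond}, the dual unit ball of the diamond norm is the convex hull of the compact set of functionals $\tr[U\,\Psi(|a\rangle\langle b|)]$. A convex combination with weights $p_i$ has the same form, with $a=\bigoplus\sqrt{p_i}a_i$, $b=\bigoplus\sqrt{p_i}b_i$, and $U=\bigoplus U_i$. The value at $\id$ is $\langle b|U|a\rangle$, which equals one exactly when $b=Ua$. On $\fG$, the probe $(b,U^\dagger)$ gives the complex conjugate of $(a,U)$. A probe with $U=I$ vanishes on $\fG$, and mixing with it gives the scaling.
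\end{proof}

For $\cL=\cL[H,L]$, put $u=(UL_ja)_j$ and $v=(L_jb)_j$, and let $\sigma$ be the reduction of $|a\rangle\langle a|-|b\rangle\langle b|$ to the system. Substituting~\eqref{eq:lind} into~\eqref{eq:probe} gives
\begin{equation}\label{eq:explicit}
\Gamma_\xi(\cL)=\tfrac12|u-v|^2\in[0,2\|L\|^2],\qquad \nu_\xi(\cL)=\tr(H\sigma)-\Im\langle v,u\rangle.
\end{equation}
Hence $0\le\kappa(\cL,\cL')\le\frac12\dn{\cL-\cL'}$. Lemma~\ref{lem:probes} and Fact~\ref{fact:lognorm} also give
\begin{equation}\label{eq:kmu}
\kappa(\cL,\cL')=\mu(\cA+\iu\cX),\qquad \cA=\tfrac12(\cL+\cL'),\quad\cX=\tfrac12(\cL-\cL').
\end{equation}

\begin{lemma}[Quadratic growth]\label{lem:key}
For all $\cA,\cX\in\fG$ and $z\in\mathbb C$,
\[
\mu(\cA+z\cX)\le(1+|z|^2)\,\mu(\cA+\iu\cX).
\]
\end{lemma}

\begin{proof}
Fix $\tau>0$, put $\Psi_z=\id+\tau(\cA+z\cX)$, and take any $\eta>\dn{\Psi_\iu}-1$. By Fact~\ref{fact:diamond} and rescaling, $\Psi_\iu(\rho)=A\rho B^\dagger$ with $\|A\|^2,\|B\|^2\le1+\eta$. Write $A=C+\iu D$ and $B=C-\iu D$. Every linear map is uniquely $\Psi'+\iu\Psi''$ with $\Psi',\Psi''$ Hermiticity-preserving, so
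\[
\rho+\tau\cA(\rho)=C\rho C^\dagger-D\rho D^\dagger,\qquad \tau\cX(\rho)=D\rho C^\dagger+C\rho D^\dagger.
\]
Taking traces shows that $C^\dagger C=I+D^\dagger D$ and that $K=\iu C^\dagger D$ is Hermitian. With $y=\Im z$,
\[
(C+zD)^\dagger(C+zD)=I+(1+|z|^2)D^\dagger D+2yK.
\]
The cases $z=\pm\iu$ give $2D^\dagger D\pm2K\preceq\eta I$, and hence $D^\dagger D\preceq\frac\eta2I$. Therefore
\[
(1+|z|^2)D^\dagger D+2yK\preceq(1+|z|^2-2|y|)\tfrac\eta2I+|y|\eta I=(1+|z|^2)\tfrac\eta2I.
\]
Finally,
\[
\Psi_z(\rho)=(C+zD)\rho(C+\bar zD)^\dagger-(1+z^2)D\rho D^\dagger,
\]
so Fact~\ref{fact:diamond} gives $\dn{\Psi_z}\le1+(1+|z|^2)\eta$. Let $\eta$ decrease to $\dn{\Psi_\iu}-1$, subtract one, divide by $\tau$, and let $\tau\downarrow0$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $\cL=\cL[H,L]$, $\cL'$, and $\cL''$ be Lindbladians, and put $\kappa=\kappa(\cL,\cL')$. For every probe $\xi$:
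\begin{enumerate}
\item $\Gamma_\xi(\cL')\le2\Gamma_\xi(\cL)+10\kappa$;
\item $|\nu_\xi(\cL')-\nu_\xi(\cL)|\le3\Gamma_\xi(\cL)+12\kappa$;
\item $\dn{\cL-\cL'}\le19\sqrt{\kappa(\|L\|^2+2\kappa)}$;
\item $\kappa(\cL,\cL'')\le5\big(\kappa(\cL,\cL')+\kappa(\cL',\cL'')\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\cA,\cX$ from~\eqref{eq:kmu}, and use primes for values at $\cL'$ and $\cL''$. Since $\cA+3\cX=2\cL-\cL'$, item 1 is Lemma~\ref{lem:key} at $z=3$. Item 2 follows from item 1 and $|\nu-\nu'|\le\Gamma+\Gamma'+2\kappa$.

For item 3, take $|z|=R$ with $z\xi(\cX)\ge0$. Lemma~\ref{lem:key}, item 1, and~\eqref{eq:explicit} give
\[
R|\xi(\cX)|\le\Gamma_\xi(\cA)+(1+R^2)\kappa\le3\|L\|^2+6\kappa+R^2\kappa.
\]
Optimizing $R$ yields $|\xi(\cX)|\le2\sqrt{3\kappa(\|L\|^2+2\kappa)}$. Now use the last inequality of Fact~\ref{fact:lognorm} and $4e\sqrt3<19$.

For item 4, the choices $z=\pm3\iu$ give $|\nu-\nu'|\le\frac13(\Gamma+\Gamma')+\frac{20}3\kappa$. Add the same inequality for $\cL',\cL''$, and put $k=\kappa(\cL,\cL')+\kappa(\cL',\cL'')$. By item 1, $2\Gamma'\le2\Gamma+2\Gamma''+10k$. Hence $|\nu-\nu''|\le\Gamma+\Gamma''+10k$.
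\end{proof}

To bound $\kappa$ from above, define for lists $L,E$ of equal length
\[
\cX_{L,E}(\rho)=E\rho L^\dagger+L\rho E^\dagger-L^\dagger E\rho-\rho E^\dagger L.
\]

\begin{lemma}[Perturbing the jump operators]\label{lem:perturb}
Let $\cL=\cL[H,L]$ and $\cL'=\cL[H',L+E]$, with operators not necessarily traceless. Put $B=H'-H-\Im(L^\dagger E)$. Then, for every probe $\xi$,
\[
\cL'-\cL=\cX_{L,E}+\cL[B,E],\qquad
|\xi(\cX_{L,E})|^2\le8\|E\|^2\,\Gamma_\xi(\cL),\qquad
\kappa(\cL,\cL')\le\|B\|+\tfrac32\|E\|^2.
\]
\end{lemma}

\begin{proof}
The identity follows by expanding~\eqref{eq:lind}. With $u,v$ as in~\eqref{eq:explicit},
\[
\xi(\cX_{L,E})=\langle v-u,(UE_ja)_j\rangle+\langle(E_jb)_j,u-v\rangle.
\]
This has modulus at most $2\|E\||u-v|$, which proves the second claim. In particular $|\xi(\cX_{L,E})|\le\Gamma_\xi(\cL)+2\|E\|^2$. By~\eqref{eq:explicit}, $|\nu_\xi(\cL[B,E])|\le2\|B\|+\|E\|^2$. Insert both bounds into~\eqref{eq:kappa}.
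\end{proof}

\subsection{Estimating the frequency of a probe}\label{sec:freq}
A \emph{run} of the probe $(a,U)$ with duration $t$ starts with a memory qubit in $|+\rangle$ and repeats the following step $q$ times:
\begin{quote}
Prepare $a$. Apply $U$ controlled on the memory. Evolve for time $t/q$. Apply $U^\dagger$ controlled on the memory. Discard everything except the memory.
\end{quote}
Each step multiplies the $|0\rangle\langle1|$ entry of the memory by $\xi(e^{t\cL/q})$. Measuring $X$ or $-Y$ at the end gives a $\pm1$ variable whose mean is the real or imaginary part of $\xi(e^{t\cL/q})^q$.

Suppose $\dn\cL\le\Lambda$. Both $\xi(e^{\tau\cL})$ and $e^{\tau\xi(\cL)}$ lie in the unit disc, and by Taylor's formula both are within $\tau^2\Lambda^2/2$ of $1+\tau\xi(\cL)$. Therefore
\begin{equation}\label{eq:trotter}
\big|\xi(e^{t\cL/q})^q-e^{t\xi(\cL)}\big|\le t^2\Lambda^2/q.
\end{equation}

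\begin{lemma}[Frequency estimation]\label{lem:freq}
Let $\cK$ be a known Lindbladian with $\kappa(\cK,\cL)\le r$, and let $\Gamma_\xi(\cK)\le r$. From $2N$ runs of duration $t=1/(15r)$, each with $q=\lceil\sqrt N t^2\Lambda^2\rceil$ steps, one obtains an estimate $\hat\nu$ with
\[
\mathbb E\exp\Big(\frac{N(\hat\nu-\nu_\xi(\cL))^2}{C_0r^2}\Big)\le2,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:stable} gives $\Gamma_\xi(\cL)\le12r$ and $|\nu_\xi(\cL)-\nu_\xi(\cK)|\le15r$. Thus $\zeta=e^{t\xi(\cL)+\iu t\nu_\xi(\cK)}$ has modulus at least $e^{-4/5}$ and argument $t(\nu_\xi(\cK)-\nu_\xi(\cL))\in[-1,1]$. Use $N$ runs for each of the two measurements to form the empirical estimate $\hat\zeta$. Set $\hat\nu=\nu_\xi(\cK)-t^{-1}\arg\hat\zeta$, with $\arg\in(-\pi,\pi]$ and $\arg0=0$.

If $|\hat\zeta-\zeta|<|\zeta|$, the two arguments differ by at most $\arcsin(|\hat\zeta-\zeta|/|\zeta|)$. Otherwise they differ by at most $\pi+1$. In both cases the difference is at most $10|\hat\zeta-\zeta|$, so $|\hat\nu-\nu_\xi(\cL)|\le150r|\hat\zeta-\zeta|$. By~\eqref{eq:trotter} and Hoeffding's inequality,
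\[
\Pr\big[|\hat\zeta-\zeta|\ge N^{-1/2}+x\big]\le4e^{-Nx^2/4}.
\]
Integrating this tail proves the claim for a sufficiently large $C_0$.
\end{proof}

\subsection{Learning by halving the resolution rate}\label{sec:halve}
For a Lindbladian $\cK$ and $r>0$, define on $\fG$
\[
\|\cX\|_{\cK,r}=\max\{|\nu_\xi(\cX)|:\Gamma_\xi(\cK)\le r\}.
\]
This is a norm. Indeed, if it vanishes at $\cX$, then $\nu_\xi(\cX)=0$ for all probes by scaling, so $\mu(\iu\cX)=0$. Lemma~\ref{lem:key} with $\cA=0$ gives $\xi(\cX)=0$ for all $\xi$, and Fact~\ref{fact:lognorm} gives $\cX=0$.

\begin{lemma}[Halving]\label{lem:halve}
Let $\cK,\cK',\cL$ be Lindbladians. If $\kappa(\cK,\cL)\le r$ and $\|\cK'-\cL\|_{\cK,r}\le r/10$, then $\kappa(\cK',\cL)\le r/2$.
\end{lemma}

\begin{proof}
Let $\xi$ be any probe. After scaling by $r/\max\{r,\Gamma_\xi(\cK)\}$, it has linewidth at most $r$ under $\cK$. Lemma~\ref{lem:stable}(1) then gives
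\[
|\nu_\xi(\cK')-\nu_\xi(\cL)|\le\tfrac1{10}\max\{r,\Gamma_\xi(\cK)\}\le\tfrac1{10}\big(2\Gamma_\xi(\cL)+10r\big)\le\Gamma_\xi(\cL)+r.
\]
Since $\Gamma_\xi(\cK')\ge0$, the claim follows from~\eqref{eq:kappa}.
\end{proof}

Let $\cM$ be a closed set of Lindbladians, and let $V=\spn(\cM-\cM)$ have dimension $m\ge1$.

\begin{definition}[Design]
For $W\ge1$, a $(J,W)$-\emph{design} at $(\cK,r)$ consists of at most $J$ probes $\xi_i$ with $\Gamma_{\xi_i}(\cK)\le r$ and weights $c_i\ge0$ with $\sum_ic_i\le W$, such that
\[
\|\cX\|_{\cK,r}^2\le\sum_ic_i\,\nu_{\xi_i}(\cX)^2\qquad\text{for all }\cX\in V.
\]
\end{definition}

\begin{algorithm}[ht]
\caption{Learning to resolution rate $r$}\label{alg}
\begin{algorithmic}[1]
\Require Access to $\cL\in\cM$; an initial $\cK\in\cM$; a bound $\Lambda\ge\dn\cL,\dn\cK$; parameters $r,\delta$.
\For{$j=\lceil\log_2(\Lambda/r)\rceil$ down to $1$}
\State Set $r_j\gets2^jr$ and $N_j\gets\lceil400\,C_0W\ln(2^{j+1}/\delta)\rceil$.
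\State Compute a $(J,W)$-design $(\xi_i,c_i)_i$ at $(\cK,r_j)$.
\State For each $i$, obtain $\hat\nu_i$ from Lemma~\ref{lem:freq} with parameters $r_j,N_j$.
\State Replace $\cK$ by a minimizer of $\sum_ic_i(\nu_{\xi_i}(\cK')-\hat\nu_i)^2$ over $\cK'\in\cM$.
\EndFor
\State\Return $\hat\cL\gets\cK$.
\end{algorithmic}
\end{algorithm}

The minimizer exists because $\cM$ is closed and the design inequality makes the objective coercive.

\begin{proposition}\label{prop:alg}
If $(J,W)$-designs are available in every round, Algorithm~\ref{alg} returns $\hat\cL$ with $\kappa(\hat\cL,\cL)\le r$ with probability at least $1-\delta$. Its total evolution time is $O(JW\log(2/\delta)/r)$, and its experiment count is polynomial in $J$, $W$, $1+\Lambda/r$, and $\log(2/\delta)$.
\end{proposition}

\begin{proof}
Initially $\kappa(\cK,\cL)\le\Lambda$. Suppose $\kappa(\cK,\cL)\le r_j$ at the start of round $j$, and put $e_i=\hat\nu_i-\nu_{\xi_i}(\cL)$. Lemma~\ref{lem:freq} and Jensen's inequality give
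\[
\mathbb E\exp\Big(\frac{N_j}{C_0Wr_j^2}\sum_ic_ie_i^2\Big)\le2.
\]
By Markov's inequality, $\sum_ic_ie_i^2\le r_j^2/400$ except with probability $2^{-j}\delta$. The minimizer $\cK'$ fits the data at least as well as $\cL$ does. On this event, therefore,
\[
\|\cK'-\cL\|_{\cK,r_j}\le\Big(\sum_ic_i\nu_{\xi_i}(\cK'-\cL)^2\Big)^{1/2}\le2\Big(\sum_ic_ie_i^2\Big)^{1/2}\le\frac{r_j}{10}.
\]
Lemma~\ref{lem:halve} gives $\kappa(\cK',\cL)\le r_j/2$. Induction and a union bound prove correctness. The total evolution time is at most
\[
\sum_{j\ge1}\frac{2JN_j}{15r_j}=O\Big(\frac{JW}r\sum_{j\ge1}2^{-j}\big(j+\log(2/\delta)\big)\Big)=O\Big(\frac{JW\log(2/\delta)}r\Big).
\]
The experiment count follows from the choice of $q$ in Lemma~\ref{lem:freq}.
\end{proof}

\begin{theorem}[Upper bound for a general model]\label{thm:upper}
On a model of dimension $m$, one can output $\hat\cL\in\cM$ with $\kappa(\hat\cL,\cL)\le r$ with probability at least $1-\delta$, in total evolution time $O(m^2\log(2/\delta)/r)$.
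\end{theorem}

\begin{proof}
The set $\cW=\{\nu_\xi|_V:\Gamma_\xi(\cK)\le r\}$ is compact, convex, and symmetric by Lemma~\ref{lem:probes}. It spans the dual of $V$ because $\|\cdot\|_{\cK,r}$ is a norm. Fact~\ref{fact:john} gives a $(4m,9m)$-design at every $(\cK,r)$, so Proposition~\ref{prop:alg} applies.
\end{proof}

\subsection{Efficient probes for a known Pauli support}\label{sec:eff}
A \emph{dictionary} is a pair of nonempty sets of Pauli operators $\sP\ni I$ and $\sQ\not\ni I$, where $\sQ$ contains every nonidentity product of two elements of $\sP$. Let $\cC(\sP,\sQ)$ be the cone of Lindbladians with jump operators in $\spn\sP$ and Hamiltonian in $\spn\sQ$. Its dimension $m$ satisfies $|\sQ|\le m\le|\sP|^2+|\sQ|$.

Given a probe, define for $Q\in\sQ$ and $P,P'\in\sP$
\[
\alpha_Q=\langle a|Q|a\rangle,\qquad\beta_Q=\langle b|Q|b\rangle,\qquad Y_{PP'}=\langle Pb,UP'a\rangle.
\]
The Gram matrix $G(\alpha)_{PP'}=\langle Pa,P'a\rangle$ is an explicit affine function of $\alpha$, with $G(0)=I$. For $\cX\in\spn\cC(\sP,\sQ)$ with coefficients $(h,\gamma)$,
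\begin{equation}\label{eq:moments}
\xi(\cX)=-\iu\sum_Qh_Q(\alpha_Q-\beta_Q)+\sum_{P,P'\ne I}\gamma_{P'P}\Big(Y-\tfrac12G(\alpha)-\tfrac12G(\beta)\Big)_{PP'}.
\end{equation}
Let $\Xi_0$ be the set of triples $(\alpha,\beta,Y)$, with $\alpha,\beta$ real, that satisfy the semidefinite constraints
\begin{equation}\label{eq:sdp}
\begin{pmatrix}G(\beta)&Y\\Y^\dagger&G(\alpha)\end{pmatrix}\succeq0,\qquad Y_{II}=1,\qquad\|\alpha\|_1\le1,\qquad\|\beta\|_1\le1.
\end{equation}
Each triple defines a functional through~\eqref{eq:moments}.

\begin{lemma}[Probe compression]\label{lem:compress}
On $\spn\cC(\sP,\sQ)$, the following hold.
\begin{enumerate}
\item For every probe $\xi$, the functional $\xi/|\sQ|$ is defined by a triple in $\Xi_0$.
\item Every triple in $\Xi_0$ comes from a probe for which $a$ and controlled-$U$ have efficiently computable circuits of $\mathrm{poly}(n,m)$ one- and two-qubit gates.
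\end{enumerate}
\end{lemma}

\begin{proof}
For a probe, the block matrix in~\eqref{eq:sdp} is the Gram matrix of the vectors $Pb$ and $UPa$. Put $s=1/|\sQ|$. The triple $(s\alpha,s\beta,sY+(1-s)I)$ obeys the $\ell^1$ constraints. Its block matrix is a convex combination of the original one and $\left(\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right)$. By~\eqref{eq:moments}, it defines $s\xi$.

Conversely, take a triple in $\Xi_0$. Using a label register with orthonormal states $|I\rangle$ and $|Q\rangle$, set
\[
a=\sqrt{1-\|\alpha\|_1}\;\Phi\otimes|I\rangle+\sum_{Q\in\sQ}\sqrt{|\alpha_Q|/2}\;\big(I+\operatorname{sgn}(\alpha_Q)Q\big)\Phi\otimes|Q\rangle.
\]
Its reduced state on the system is $2^{-n}(I+\sum_Q\alpha_QQ)$, so it has the expectations $\alpha$. Define $b$ from $\beta$ in the same way.

The block matrix is the Gram matrix of some vectors $(y_P)_P,(x_P)_P$. Since $(y_P)$ and $(Pb)$ have the same Gram matrix, we may take $y_P=Pb$. We may then take each $x_P$ in the span of these vectors and $|\sP|$ new basis vectors, obtained by enlarging the label register. Since $(x_P)$ and $(Pa)$ have the same Gram matrix, some unitary satisfies $UPa=x_P$ for all $P\in\sP$. It realizes $Y$, and $Y_{II}=1$ forces $Ua=b$.

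All these vectors lie in the span of $d=O(|\sP||\sQ|)$ elements of the product of the Bell basis and the label basis. Choose $U$ to be the identity outside this span. The Bell basis is mapped to the computational basis by $O(n)$ gates. After this change, $U$ is a product of $O(d^2)$ two-level unitaries, each of which has a circuit of size polynomial in the number of qubits~\cite[Section~4.5]{NC00}. The same holds for controlled-$U$ and for the preparation of $a$.
\end{proof}

\begin{proposition}[Known dictionary]\label{prop:dict}
For $\cL\in\cC(\sP,\sQ)$ with $\dn\cL\le\Lambda$, Algorithm~\ref{alg} can be run in total evolution time $O(m^5\log(2/\delta)/r)$. The gate count and classical processing are polynomial in $n$, $m$, $1+\Lambda/r$, and $\log(2/\delta)$.
\end{proposition}

\begin{proof}
Start from $\cK=0$. Let $\cW_0$ be the set of frequency functionals of those triples in $\Xi_0$ whose linewidth under $\cK$ is at most $r$. It is compact and convex, and it is symmetric through $(\alpha,\beta,Y)\mapsto(\beta,\alpha,Y^\dagger)$. Linear optimization over it is a semidefinite program of size $\mathrm{poly}(m)$. By Lemma~\ref{lem:compress}, $\cW/|\sQ|\subseteq\cW_0\subseteq\cW$, with $\cW$ as in the proof of Theorem~\ref{thm:upper}. Fact~\ref{fact:spanner} yields $m$ efficient probes such that, for $\cX\in V$,
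\[
\|\cX\|_{\cK,r}^2\le\Big(2|\sQ|\sum_i|\nu_{\xi_i}(\cX)|\Big)^2\le4m^3\sum_i\nu_{\xi_i}(\cX)^2.
\]
This is an $(m,4m^4)$-design. The least-squares step over the cone $\gamma\succeq0$ is also a semidefinite program. Apply Proposition~\ref{prop:alg}.
\end{proof}

\subsection{Learning without knowing the support}\label{sec:support}
We now find a dictionary that describes $\cL$ up to a small resolution rate. We use Theorem~\ref{thm:two}, whose proof relies only on Section~\ref{sec:rate}: replacing $\cL$ by $\cL'$ in a protocol of time $T$ changes any probability by at most $7\sqrt{T\kappa(\cL,\cL')}$.

\begin{lemma}[Finding a dictionary]\label{lem:support}
Let $\cL$ be $M$-sparse with $\dn\cL\le\Lambda$, and let $\eta>0$. In total evolution time $\widetilde O(M^4/\eta)$, one can find a dictionary with $|\sP|\le M+1$ and $|\sQ|=O(M^2\log(2M))$ such that, with probability at least $0.96$:
\begin{enumerate}
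\item every $P\in\sP\setminus\{I\}$ has $\gamma_{PP}(\cL)>0$;
\item some $\cL^\circ\in\cC(\sP,\sQ)$ satisfies $\kappa(\cL^\circ,\cL)\le\eta$ and $\dn{\cL^\circ}\le6M^2\Lambda$.
\end{enumerate}
The other costs are polynomial in $n$, $M$, and $1+\Lambda/\eta$.
\end{lemma}

\begin{proof}
Let $\sA$ be the unknown set of at most $M$ Pauli operators. Let $\sR$ be the set of nonidentity products of two elements of $\sA\cup\{I\}$, so that $|\sR|\le M^2$. Put $\eta_2=\eta/(2M^2)$ and $\eta_1=\eta_2/(40000M^2)$.

\emph{Step 1: the jump operators.} Repeatedly prepare $\Phi$, evolve for time $\tau$, and measure in the Bell basis, for total time $T_1=2\ln(100M)/\eta_1$. Any set of nonidentity outcomes has probability within $\tau^2\Lambda^2/2$ of $\tau\sum_P\gamma_{PP}$, summed over that set. Take $\tau\le1/(50T_1\Lambda^2)$, which implies $\tau\Lambda^2\le\eta_1$. Let $\sP$ consist of $I$ and the observed outcomes, and abort if $|\sP|>M+1$.

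A given $P$ with $\gamma_{PP}\ge\eta_1$ is missed with probability at most $e^{-T_1\eta_1/2}=1/(100M)$. Some $P\ne I$ with $\gamma_{PP}=0$ appears with probability at most $T_1\tau\Lambda^2/2\le0.01$. Condition on neither failure occurring, which has probability at least $0.98$.

Write $L=L^\circ+E$, where $L^\circ$ keeps the Pauli components in $\sP$. Then $\|E\|\le\sum_{P\notin\sP}\sqrt{\gamma_{PP}}\le M\sqrt{\eta_1}$. To drop $E$ at cost $O(\|E\|^2)$, we must also shift the Hamiltonian. Set
\[
\tilde H=H-\Im(L^{\circ\dagger}E)=\sum_{R\in\sR}\tilde h_RR,\qquad\tilde\cL=\cL[\tilde H,L^\circ].
\]
Lemma~\ref{lem:perturb} gives $\kappa(\tilde\cL,\cL)\le\frac32M^2\eta_1$. Each coefficient of $\cL$ is at most $\Lambda$, so $\sum_R|\tilde h_R|\le2M^2\Lambda$ and $\dn{\tilde\cL}\le6M^2\Lambda$.

\emph{Step 2: the Hamiltonian.} Choose $\ell$ with $2M^2\le2^\ell<4M^2$. One trial draws a uniformly random linear map $\varphi:\mathbb F_2^{2n}\to\mathbb F_2^\ell$ and a uniform time $t\in[0,2/\eta_2]$. Starting from $\Phi$, it alternates $q$ times between evolution for time $t/q$ and a recovery channel $\mathcal E$. This channel measures the value of $\varphi$ on the Bell label. If exactly one $P\in\sP$ has that value, it applies $P$ to the system. The trial ends with a Bell measurement.

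Fix $R\in\sR$ with $|\tilde h_R|\ge\eta_2$ that is not a product of two elements of $\sP$. The values of $\varphi$ at two distinct nonzero labels are independent and uniform. So with probability at least $2^{-\ell}(1-M^22^{-\ell})\ge1/(8M^2)$, we have $\varphi(R)=0$ and $\varphi(R')\ne0$ for all other $R'\in\sR$. Condition on this event. Then $\varphi$ is injective on $\sP$.

Let $\rho$ be supported on the Bell vectors with labels in $\ker\varphi$. The measurement in $\mathcal E$ annihilates $[R',\rho]$ for $R'\ne R$. It also annihilates $P\rho P'$ and $\{P'P,\rho\}$ for distinct $P,P'\in\sP$. The recovery maps $P\rho P$ to $\rho$. Hence
\[
\mathcal E(\rho)=\rho,\qquad\mathcal E(\tilde\cL(\rho))=-\iu\tilde h_R[R,\rho].
\]
The operator $R$ preserves this subspace. By Taylor's formula and telescoping, the final state under $\tilde\cL$ is $e^{-\iu t\tilde h_RR}\Phi$ up to trace distance $O(t^2M^4\Lambda^2/q)$. A polynomial $q$ makes this at most $1/16$. Since $\mathbb E_t\sin^2(\tilde h_Rt)\ge3/8$, the outcome is $R$ with probability at least $5/16$. Passing from $\tilde\cL$ to $\cL$ loses at most $7\sqrt{3M^2\eta_1/\eta_2}\le1/16$.

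Thus each trial returns $R$ with probability at least $1/(32M^2)$. After $O(M^2\log(2M))$ trials, all such $R$ have appeared with probability at least $0.98$. Let $\sQ$ consist of the nonidentity outcomes and the nonidentity products of two elements of $\sP$, with an arbitrary nonidentity Pauli operator added if it is empty.

Let $H^\circ$ keep the terms of $\tilde H$ in $\sQ$, and put $\cL^\circ=\cL[H^\circ,L^\circ]$. Its norm obeys the same bound as that of $\tilde\cL$. Lemma~\ref{lem:perturb} gives $\kappa(\cL^\circ,\cL)\le M^2\eta_2+\frac32M^2\eta_1\le\eta$. Each step takes time $\widetilde O(M^4/\eta)$.
\end{proof}

\begin{theorem}[Upper bound for sparse Lindbladians]\label{thm:sparse}
Given $M,\Lambda,r$ and access to an $M$-sparse $\cL$ with $\dn\cL\le\Lambda$, one can output an $\widetilde O(M^2)$-sparse Lindbladian $\hat\cL$ such that, with probability at least $5/6$, $\kappa(\hat\cL,\cL)\le r$ and the jump operators of $\hat\cL$ use only Pauli operators that occur in those of $\cL$. The total evolution time is $\widetilde O(M^{14}/r)$. The gate count and classical processing are polynomial in $n$, $M$, and $1+\Lambda/r$.
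\end{theorem}

\begin{proof}
Find a dictionary by Lemma~\ref{lem:support}. Then apply Proposition~\ref{prop:dict} with norm bound $6M^2\Lambda$, target $r/10$, and failure probability $0.02$. The dimension is $\widetilde O(M^2)$, so this second stage takes time at most $T_2=\widetilde O(M^{10}/r)$. This bound does not depend on $\eta$, so we may choose $\eta=\min\{r/10,10^{-4}/T_2\}$.

Condition on the success of the first stage. On input $\cL^\circ$, the second stage gives $\kappa(\hat\cL,\cL^\circ)\le r/10$ with probability at least $0.98$. On the true input $\cL$, the same event has probability at least $0.98-7\sqrt{T_2\eta}\ge0.91$. In that event Lemma~\ref{lem:stable}(4) gives $\kappa(\hat\cL,\cL)\le r$. The success probability is at least $0.96\cdot0.91>5/6$, and the time is $\widetilde O(M^4/\eta)+T_2=\widetilde O(M^{14}/r)$.
\end{proof}

\section{Lower bounds for Lindbladian learning}
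Both bounds in this section allow arbitrary ancillas, quantum memory, and adaptive evolution times.

\subsection{Distinguishing two Lindbladians}

\begin{theorem}[Two-point bound]\label{thm:two}
For any protocol of total evolution time $T$, the probabilities of any event under $\cL$ and $\cL'$ differ by at most $7\sqrt{T\kappa(\cL,\cL')}$.
\end{theorem}

\begin{proof}
By averaging, it suffices to treat one finite tree. Write $\kappa=\kappa(\cL,\cL')$ and assume $T\kappa\le1/49$, since otherwise the claim is trivial. With $\cA,\cX$ as in~\eqref{eq:kmu}, substitute $\cA+z\cX$ for the generator. The sum of the traces at the leaves belonging to the event is an entire function $p(z)$, and the two probabilities are $p(1)$ and $p(-1)$. The substituted evolutions preserve trace, so the other leaves sum to $1-p(z)$.

For $|z|\le2$, Lemma~\ref{lem:key} and Fact~\ref{fact:lognorm} show that an evolution of duration $t$ increases trace norms by a factor of at most $e^{5\kappa t}$. An instrument $(\mathcal I_y)_y$ satisfies $\sum_y\|\mathcal I_y(A)\|_1\le\|A\|_1$ for every operator $A$, because recording its outcome defines a channel. By induction from the leaves, if $A$ enters a node with remaining time $T'$, the absolute traces at the leaves below sum to at most $e^{5\kappa T'}\|A\|_1$. At the root this gives
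\[
\sqrt{1+4(\Im p(z))^2}=\big|p(z)+\overline{1-p(z)}\big|\le|p(z)|+|1-p(z)|\le e^{5\kappa T}.
\]
So $|\Im p|\le h:=\frac12\sqrt{e^{10\kappa T}-1}$ on the disc $|z|\le2$. For $x\in[-1,1]$, Cauchy's formula gives
\[
p'(x)=\frac\iu\pi\int_0^{2\pi}\Im p(x+e^{\iu\phi})\,e^{-\iu\phi}\,d\phi,
\]
and hence $|p'(x)|\le2h$. Therefore $|p(1)-p(-1)|\le4h\le7\sqrt{T\kappa}$, using $e^x-1\le1.2x$ for $0\le x\le10/49$.
\end{proof}

For dephasing rates $\gamma_0,\gamma_1$, Lemma~\ref{lem:perturb} gives $\kappa\le\frac32(\sqrt{\gamma_0}-\sqrt{\gamma_1})^2$. This recovers the $\Omega(\gamma_0/\eps^2)$ evolution-time bound of~\cite{ACG26}.

\subsection{Dependence on the model dimension}

\begin{theorem}[Dimension lower bound]\label{thm:msq}
For every $m\ge1$, there is a convex model of dimension $m$ with the following property. For $0<r\le360^{-2}$, any protocol that outputs a Lindbladian $\hat\cL$ with $\kappa(\hat\cL,\cL)\le r$ with probability at least $2/3$ has total evolution time $\Omega(m^2/r)$.
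\end{theorem}

\begin{proof}
We use Assouad's hypercube argument. On $m+1$ qubits, for $\theta\in\mathbb R^m$ with $\|\theta\|_1\le1/2$, let $\cL_\theta$ have zero Hamiltonian and jump operators
\[
L_x=\sqrt{1+\langle x,\theta\rangle}\;|x\rangle\langle x|\otimes X,\qquad x\in\{\pm1\}^m.
\]
This family is affine in $\theta$ and has $\|L\|^2\le3/2$. The input $|x\rangle|0\rangle$, with $x$ the sign vector of $\theta-\theta'$, shows that $\dn{\cL_\theta-\cL_{\theta'}}\ge2\|\theta-\theta'\|_1$.

Put $s=180\sqrt r/m$ and draw $\theta$ uniformly from $\{\pm s\}^m$. Round the output to the point $\hat\theta$ of this cube that is nearest in diamond norm. On success, Lemma~\ref{lem:stable}(3) gives $\dn{\hat\cL-\cL_\theta}\le36\sqrt r$. Then $\|\hat\theta-\theta\|_1\le36\sqrt r$, so at most $m/10$ coordinates are wrong. The expected fraction of wrong coordinates is thus at most $\frac13+\frac23\cdot\frac1{10}=0.4$.

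For neighboring points of the cube, the difference $E$ of the jump lists has $\|E\|^2\le2s^2$, and $L^\dagger E$ is Hermitian. Lemma~\ref{lem:perturb} gives $\kappa\le3s^2$. By Theorem~\ref{thm:two}, each coordinate is wrong with probability at least $\frac12(1-7s\sqrt{3T})$. Hence $7s\sqrt{3T}\ge0.2$, and $T=\Omega(m^2/r)$.
\end{proof}

\section{Classification of functionals}
We now combine the upper and lower bounds and evaluate the resulting modulus of continuity.

\subsection{Arbitrary functionals and properties}

\begin{theorem}[Minimax error]\label{thm:modulus}
For a model of dimension $m$, a bounded function $f$, and $T>0$,
\[
\tfrac12\,\omega_f\big(1/(500T)\big)\le\eps_f^*(T)\le\omega_f(Cm^2/T),
\]
where $C$ is an absolute constant. In particular, $\eps^*_f(T)=O(1/T)$ as $T\to\infty$ if and only if there is a constant $K$ with $|f(\cL)-f(\cL')|\le K\kappa(\cL,\cL')$ on $\cM$.
\end{theorem}

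\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $\delta=1/3$ and output $f(\hat\cL)$. For the lower bound, put $r=1/(500T)$ and suppose $\eps<\frac12\omega_f(\cL;r)$. Some $\cL'\in\cM$ has $\kappa(\cL,\cL')\le r$ and $|f(\cL)-f(\cL')|>2\eps$. If a protocol succeeds on both, the event that its output is within $\eps$ of $f(\cL)$ has probabilities differing by at least $1/3$. This contradicts Theorem~\ref{thm:two}, since $7/\sqrt{500}<1/3$. Finally, for bounded $f$, the Lipschitz condition is equivalent to $\omega_f(r)=O(r)$ as $r\to0$.
\end{proof}

The same argument handles properties. Let $\cM_0,\cM_1\subseteq\cM$ be disjoint compact sets, and let $\kappa_*$ be the least resolution rate between them. Deciding which set contains $\cL$ requires time at least $1/(500\kappa_*)$. Running Theorem~\ref{thm:upper} on $\cM_0\cup\cM_1$ with $r=\kappa_*/2$ decides it in time $O(m^2/\kappa_*)$. For two Lindbladians, $m=1$ and the optimal time is $\Theta(1/\kappa)$.

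\subsection{Probes of zero linewidth}
Call a probe \emph{dark} at $\cL$ if $\Gamma_\xi(\cL)=0$. Write $\cS(\cL)=\cS(\{\cL\})$. For $\cL=\cL[H,L]$ with traceless jump operators, let $\cT_\cL\subseteq\fG$ be the real subspace of all maps $\cX_{L,E}$.

\begin{lemma}[Two families of probes]\label{lem:dark}
\leavevmode
\begin{enumerate}
\item Let $\sigma$ be Hermitian and orthogonal to $\cS(\cM)$, with $\|\sigma\|_1=2$. Some probe satisfies $\xi(\cL[H,L])=-\iu\tr(H\sigma)$ for every $H$ and every list $L$ in $\cJ(\cM)$.
\item Let $F$ be traceless with $\langle F|F\rangle=1$. Some probe satisfies $\xi(\cX)=-2\langle F|\gamma(\cX)|F\rangle$ for every $\cX\in\fG$.
\end{enumerate}
\end{lemma}

\begin{proof}
In item 1, $\sigma$ is traceless, so its positive and negative parts are states. Let $a,b$ purify them. Orthogonality gives $\langle Aa,Ba\rangle=\langle Ab,Bb\rangle$ for $A,B\in\cJ(\cM)$. Hence some unitary satisfies $UAa=Ab$ for all $A\in\cJ(\cM)$. Then $Ua=b$, and $u=v$ in~\eqref{eq:explicit}. For item 2, take $a=\Phi$ and $U=I-2|F\Phi\rangle\langle F\Phi|$.
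\end{proof}

\begin{lemma}[Directions invisible to dark probes]\label{lem:tangent}
\leavevmode
\begin{enumerate}
\item $\cT_\cL$ contains every $\cX\in\fG$ whose Hamiltonian lies in $\cS(\cL)$ and whose matrix $\gamma(\cX)$ is supported on the range of $\gamma(\cL)$.
\item $\cX\in\cT_\cL$ if and only if $\xi(\cX)=0$ for every probe that is dark at $\cL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(c_j)$ be a complex vector and $(k_{jl})$ a Hermitian matrix. Direct substitution gives
\[
\cX_{L,E}(\rho)=
\begin{cases}
-\iu\big[\sum_j(c_jL_j^\dagger+\bar c_jL_j),\rho\big]&\text{if }E_j=\iu c_jI,\\[2pt]
-\iu\big[\sum_{j,l}k_{jl}L_j^\dagger L_l,\rho\big]&\text{if }E_j=\iu\sum_lk_{jl}L_l,\\[2pt]
2\sum_{j,l}k_{jl}\big(L_l\rho L_j^\dagger-\frac12\{L_j^\dagger L_l,\rho\}\big)&\text{if }E_j=\sum_lk_{jl}L_l.
\end{cases}
\]
These maps span the space in item 1.

Dark probes vanish on $\cT_\cL$ by Lemma~\ref{lem:perturb}. Conversely, suppose they all vanish at $\cX$. For traceless $E$,
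\[
\gamma(\cX_{L,E})=\sum_j\big(|E_j\rangle\langle L_j|+|L_j\rangle\langle E_j|\big).
\]
This ranges over all Hermitian matrices whose compression to $\ker\gamma(\cL)$ is zero. After subtracting an element of $\cT_\cL$, we may therefore assume that $\gamma(\cX)$ is supported on $\ker\gamma(\cL)$. For $|F\rangle$ in this kernel, the probe of Lemma~\ref{lem:dark}(2) is dark. Hence $\gamma(\cX)=0$, and $\cX=-\iu[K,\cdot]$ for a Hermitian $K$. Lemma~\ref{lem:dark}(1) gives $\tr(K\sigma)=0$ for all $\sigma\perp\cS(\cL)$. So $K\in\cS(\cL)$, and item 1 applies.
\end{proof}

\subsection{The dichotomy for convex models}

\begin{theorem}[Dichotomy]\label{thm:convex}
Let $\cM$ be a convex model, and let $f$ be nonconstant and Lipschitz in the diamond norm. If $f(\cL)=f(\cL')$ whenever their Hamiltonians differ by an element of $\cS(\cM)$, then $\eps_f^*(T)=\Theta(1/T)$ as $T\to\infty$. Otherwise $\eps_f^*(T)=\Theta(1/\sqrt T)$.
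\end{theorem}

\begin{proof}
By Theorem~\ref{thm:modulus}, it suffices to find the order of $\omega_f(r)$ as $r\to0$. Lemma~\ref{lem:stable}(3) gives $\omega_f(r)=O(\sqrt r)$. Next, cut a segment whose endpoints have different values of $f$ into $N$ equal pieces. On one piece $f$ changes by $\Omega(1/N)$, while $\kappa=O(1/N)$. Hence $\omega_f(r)=\Omega(r)$.

Let $\pi(\cL)$ be the Hamiltonian of $\cL$ modulo $\cS(\cM)$, with the quotient of the operator norm. Duality and Lemma~\ref{lem:dark}(1) give
\begin{equation}\label{eq:pi}
\|\pi(\cL)-\pi(\cL')\|=\tfrac12\max\{\tr((H-H')\sigma):\sigma\perp\cS(\cM),\ \|\sigma\|_1\le2\}\le\kappa(\cL,\cL').
\end{equation}

Suppose $f=g\circ\pi$. Fix a linear right inverse $\iota$ of $\pi:V\to\pi(V)$. If $\cL$ is in the relative interior of $\cM$, then $g(y)=f(\cL+\iota(y-\pi(\cL)))$ for $y$ near $\pi(\cL)$. So $g$ is locally Lipschitz, with a uniform constant, on the image of the relative interior. That image is convex, so $g$ is Lipschitz on it. By continuity, $|f(\cL)-f(\cL')|\le K\|\pi(\cL)-\pi(\cL')\|$ throughout $\cM$ for some $K$. Now~\eqref{eq:pi} gives $\omega_f(r)=O(r)$.

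Otherwise, some $\cL_0,\cL_1$ have the same image under $\pi$ and different values of $f$. Moving both by the same small fraction toward a relative interior point, we may assume both are in the relative interior. A relative interior point is a convex combination that gives positive weight to any prescribed member of $\cM$. Thus the ranges of $\gamma(\cL_0)$ and $\gamma(\cL_1)$ each contain the range of $\gamma(\cL)$ for every $\cL\in\cM$. Lemma~\ref{lem:tangent}(1) shows that $\cX=\cL_1-\cL_0$ lies in $\cT_{\cL_0}\cap\cT_{\cL_1}$. By Lemma~\ref{lem:perturb}, there is a constant $K$ such that
\[
|\nu_\xi(\cX)|^2\le K\min\{\Gamma_\xi(\cL_0),\Gamma_\xi(\cL_1)\}\le K\,\Gamma_\xi(\cL_0+s\cX)
\]
for all probes and all $s\in[0,1]$. Cut this segment into $N$ equal pieces. The endpoints of each piece satisfy
\[
2\kappa\le\max_{\Gamma\ge0}\big(\sqrt{K\Gamma}/N-\Gamma\big)=K/(4N^2),
\]
and on one piece $f$ changes by $\Omega(1/N)$. Hence $\omega_f(r)=\Omega(\sqrt r)$.
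\end{proof}

The $k$-local Lindbladians of bounded local strength form a convex model whose Lindblad span contains every Pauli operator of weight at most $k$. There $\pi=0$, so every nonconstant Lipschitz functional obeys the standard quantum limit. With arbitrary single-qubit dissipators, the Lindblad span is spanned by the Pauli operators of weight at most two. This proves the two examples in the introduction.

Convexity cannot be dropped.

\begin{proposition}[Intermediate exponents]\label{prop:exponents}
Let $p\in(1,2)$. On the one-qubit model $\cL_\theta=\cL[\theta^pX,\sqrt{1+\theta}\,Z]$ with $\theta\in[0,1]$, the coefficient $f=\gamma_{ZZ}=1+\theta$ has $\eps_f^*(T)=\Theta(T^{-1/p})$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:dark}(1) with $\sigma=X$ gives $\kappa(\cL_\theta,\cL_{\theta'})\ge|\theta^p-\theta'^p|\ge|\theta-\theta'|^p$. Lemma~\ref{lem:perturb} gives $\kappa(\cL_0,\cL_\theta)\le\theta^p+\frac38\theta^2\le2\theta^p$. So $\omega_f(r)=\Theta(r^{1/p})$, and Theorem~\ref{thm:modulus} applies.
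\end{proof}

\subsection{The dichotomy at a single Lindbladian}
A functional that is hard in the worst case can be easy at a particular instance. Our algorithms achieve the local modulus without knowing the instance, so they benefit whenever this happens.

\begin{theorem}[Local dichotomy]\label{thm:local}
Let $\cM$ consist of all $n$-qubit Lindbladians of diamond norm at most $\Lambda$. Let $\dn\cL<\Lambda$, and let $f$ be twice continuously differentiable near $\cL$ in $\fG$. As $r\to0$, we have $\omega_f(\cL;r)=O(r)$ if $df_\cL$ vanishes on $\cT_\cL$, and $\omega_f(\cL;r)=\Theta(\sqrt r)$ otherwise. If $\cL$ is $M$-sparse, the lower bound holds with $(2M+1)$-sparse alternatives.
\end{theorem}

\begin{proof}
Let $\kappa(\cL,\cL')\le r$. Lemma~\ref{lem:stable}(3) gives $\dn{\cL'-\cL}=O(\sqrt r)$, so
\[
f(\cL')-f(\cL)=df_\cL(\cL'-\cL)+O(r)=O(\sqrt r).
\]
Suppose $df_\cL$ vanishes on $\cT_\cL$. By Lemma~\ref{lem:tangent}(2), it is a finite real linear combination of the functionals $\Gamma_\xi$ and $\nu_\xi$ of probes dark at $\cL$. By Lemma~\ref{lem:stable}(1,2), each of these changes by at most $12r$ between $\cL$ and $\cL'$. Hence the difference is $O(r)$.

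Otherwise $df_\cL(\cX_{L,E})\ne0$ for some $E$. By linearity, we may take $E$ to have one nonzero entry, proportional to a single Pauli operator. Put $\cL_s=\cL[H+s\Im(L^\dagger E),L+sE]$, which is $(2M+1)$-sparse when $\cL$ is $M$-sparse. Lemma~\ref{lem:perturb} gives $\cL_s=\cL+s\cX_{L,E}+O(s^2)$ and $\kappa(\cL,\cL_s)=O(s^2)$. Thus $\omega_f(\cL;r)=\Omega(\sqrt r)$.
\end{proof}

For example, consider a qubit whose only jump operator is $Z$. The operator $X$ lies outside the Lindblad span, so $h_X$ is learnable at the Heisenberg limit when the noise is known. When the noise is unknown, the direction $E=cY$ changes $h_X$ by $-\Re c$ and $\gamma_{YZ}$ by $c$, and the other Pauli components of $E$ change neither. So $h_X$ and $\Re\gamma_{YZ}$ each have local modulus $\Theta(\sqrt r)$, while their sum has local modulus $O(r)$.

We finish with guarantees for the efficient algorithm that have explicit constants.

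\begin{corollary}[Simultaneous guarantees]\label{cor:sparse}
Let $\cL=\cL[H,L]$ be $M$-sparse. When the algorithm of Theorem~\ref{thm:sparse} succeeds, its output, with coefficients $(\hat h,\hat\gamma)$, satisfies all of the following.
\begin{enumerate}
\item $\dn{\hat\cL-\cL}\le19\sqrt{r(\|L\|^2+2r)}$.
\item $|\hat h_P-h_P|\le r$ for every $P\ne I$ outside the footprint of the dissipator.
\item For every Hermitian $\sigma\perp\cS(\cL)$ with $\|\sigma\|_1=2$, there is a linear functional $\lambda_\sigma$, depending only on $\sigma$ and the span of the $L_j$, such that $\tr(H\sigma)+\lambda_\sigma(\gamma)$ is estimated within $12r$.
\item $\hat\gamma\preceq2\gamma+5rI$ and $\gamma\preceq2\hat\gamma+5rI$.
\end{enumerate}
\end{corollary}

\begin{proof}
Item 1 is Lemma~\ref{lem:stable}(3). For item 2, apply Lemma~\ref{lem:dark}(1) to the model $\{\cL,\hat\cL\}$ with $\sigma=2^{1-n}P$, and use~\eqref{eq:kappa}. For item 3, take the frequency of the probe given by Lemma~\ref{lem:dark}(1) for the model $\{\cL\}$, and apply Lemma~\ref{lem:stable}(2). For item 4, apply Lemma~\ref{lem:stable}(1) in both directions to the probes of Lemma~\ref{lem:dark}(2).
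\end{proof}

With $d$ jump operators, $\cS(\cL)$ has dimension at most $(d+1)^2$. Item 3 therefore excludes only that many directions $\sigma$, however large the footprint is. Item 4 with $r=\eps/16$ distinguishes Lindbladians with at most $d$ jump operators from those whose matrix $\gamma$ has $(d+1)$-st largest eigenvalue at least $\eps$, in time $\mathrm{poly}(M)/\eps$. The case $d=0$ is the detection of dissipation. Thus the number of independent noise channels can be tested at the Heisenberg limit, even when those channels are strong and unknown.

\begin{thebibliography}{HMNW25}\small
\bibitem[ACG+26]{ACG26} I.~Arad, Z.~Chen, N.~Guo, P.~Rebentrost, and Z.~Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535, 2026.
\bibitem[AK08]{AK08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.} 74:97--114, 2008.
\bibitem[BCS26]{BCS26} J.~Bao, Y.~Cai, and Z.-X.~Shang. Optimal tolerant testing of Lindbladian dissipation. arXiv:2609.38160, 2026.
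\bibitem[BD71]{BD71} F.~F.~Bonsall and J.~Duncan. \emph{Numerical Ranges of Operators on Normed Spaces and of Elements of Normed Algebras}. Cambridge University Press, 1971.
\bibitem[Bir83]{Bir83} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65:181--237, 1983.
\bibitem[BSS12]{BSS12} J.~Batson, D.~A.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41:1704--1721, 2012.
\bibitem[Cai26]{Cai26} Y.~Cai. Optimal detection of dissipation in Lindbladian dynamics. arXiv:2603.17736, 2026.
\bibitem[CY26]{CY26} Z.~Chen and Z.~Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610, 2026.
\bibitem[DCS17]{DCS17} R.~Demkowicz-Dobrza\'nski, J.~Czajkowski, and P.~Sekatski. Adaptive quantum metrology under general Markovian noise. \emph{Phys. Rev. X} 7:041009, 2017.
\bibitem[DL91]{DL91} D.~L.~Donoho and R.~C.~Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19:633--667, 1991.
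\bibitem[GKS76]{GKS76} V.~Gorini, A.~Kossakowski, and E.~C.~G.~Sudarshan. Completely positive dynamical semigroups of $N$-level systems. \emph{J. Math. Phys.} 17:821--825, 1976.
\bibitem[GZJD20]{GZJD20} W.~G\'orecki, S.~Zhou, L.~Jiang, and R.~Demkowicz-Dobrza\'nski. Optimal probes and error-correction schemes in multi-parameter quantum metrology. \emph{Quantum} 4:288, 2020.
\bibitem[HKOT23]{HKOT23} J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang. Query-optimal estimation of unitary channels in diamond distance. In \emph{FOCS}, 2023.
\bibitem[HMNW25]{HMNW25} Z.~Huang, J.~J.~Meyer, T.~Nuradha, and M.~M.~Wilde. Query complexities of quantum channel discrimination and estimation: A unified approach. arXiv:2511.10832, 2025.
\bibitem[HTFS23]{HTFS23} H.-Y.~Huang, Y.~Tong, D.~Fang, and Y.~Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. \emph{Phys. Rev. Lett.} 130:200403, 2023.
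\bibitem[IRG+26]{IRG26} P.~Ivashkov, N.~Romanov, W.~Gong, A.~Gu, H.-Y.~Hu, and S.~F.~Yelin. Ansatz-free learning of Lindbladian dynamics in situ. arXiv:2603.05492, 2026.
\bibitem[Joh48]{Joh48} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204, 1948.
\bibitem[KSV02]{KSV02} A.~Kitaev, A.~Shen, and M.~Vyalyi. \emph{Classical and Quantum Computation}. American Mathematical Society, 2002.
\bibitem[LeC73]{LeC73} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1:38--53, 1973.
\bibitem[Lin76]{Lin76} G.~Lindblad. On the generators of quantum dynamical semigroups. \emph{Commun. Math. Phys.} 48:119--130, 1976.
\bibitem[LS20]{LS20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[LTW26]{LTW26} L.~Lewis, E.~Tang, and J.~Wright. Learning the structure of open quantum systems. arXiv:2606.30358, 2026.
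\bibitem[MBFR26]{MBFR26} T.~M\"obus, T.~Bergamaschi, D.~Stilck Fran\c{c}a, and C.~Rouz\'e. Robust structure learning of $k$-local Lindbladians. arXiv:2606.23652, 2026.
\bibitem[NC00]{NC00} M.~A.~Nielsen and I.~L.~Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.
\bibitem[RIG+26]{RIG26} N.~Romanov, P.~Ivashkov, W.~Gong, I.~Kannan, A.~Gu, H.-Y.~Hu, and S.~F.~Yelin. Learning arbitrary Lindbladians with quantum error correction. arXiv:2606.18188, 2026.
\bibitem[SLPH26]{SLPH26} R.~Salzmann, L.~Lami, M.~B.~Plenio, and S.~F.~Huelga. Discriminating Lindbladian dynamics. arXiv:2610.03629, 2026.
\bibitem[Wat09]{Wat09} J.~Watrous. Semidefinite programs for completely bounded norms. \emph{Theory Comput.} 5:217--238, 2009.
\bibitem[YF17]{YF17} H.~Yuan and C.-H.~F.~Fung. Fidelity and Fisher information on quantum channels. \emph{New J. Phys.} 19:113039, 2017.
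\bibitem[ZG26]{ZG26} T.~Zhou and W.~Gong. Characterizing arbitrary Lindbladian dynamics with a few Pauli measurements. arXiv:2607.23044, 2026.
\bibitem[ZJ21]{ZJ21} S.~Zhou and L.~Jiang. Asymptotic theory of quantum channel estimation. \emph{PRX Quantum} 2:010343, 2021.
\bibitem[ZZPJ18]{ZZPJ18} S.~Zhou, M.~Zhang, J.~Preskill, and L.~Jiang. Achieving the Heisenberg limit in quantum metrology using quantum error correction. \emph{Nat. Commun.} 9:78, 2018.
\end{thebibliography}
\end{document}
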